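# A parameterized approximation scheme for network services with buffer and end-to-end deadline constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $n$ virtual network functions pays for running machines, starting them and reserving buffers, and it must meet an end-to-end deadline. Millnert, Eker and Bini posed the minimization of this cost for a fluid input of constant rate, and optimized periodic schedules that toggle one machine per function. We show that such schedules can be arbitrarily far from optimal. We then compute a schedule within a factor $1+\varepsilon$ of the optimum over *all* schedules, periodic or not. The running time depends on a parameter $\Lambda$. It is bounded when start-up times are comparable and either no machine is much faster than the input or the deadline is not much longer than a start-up. For bounded $\Lambda$ and fixed $\varepsilon$, the time is polynomial for chains of any length. Exact optimization is NP-hard even when $\Lambda=1$, and so is approximating the cost in excess of the fluid lower bound within a factor $2^n$.

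## 1. Introduction

A network service hosted in a cloud passes its traffic through a sequence of software functions, each running on a pool of virtual machines. The load rarely fills a whole number of machines. The operator can pay for idle capacity, or can switch machines on and off and pay instead in start-ups, buffer space and delay.

Millnert, Eker and Bini [1] turned this trade-off into an optimization problem and gave two designs. In both, each function keeps a fixed set of machines on and toggles one more periodically. The first design selects individual periods from a linear approximation. The second, their main result, derives queue sizes and delays for a common period and optimizes that period [1, Section 5]. Neither is shown to be close to the optimum of the original problem. How closely can that optimum be approached?

The contributions of this paper, all for a constant input rate, are:

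- a proof that toggling one machine per function can lose an unbounded factor, and a factor arbitrarily close to 2 even when the parameter $\Lambda$ of (3) equals 1 (Proposition 1);
- a $(1+\varepsilon)$-optimal schedule for every instance, with a common period of $k=O(\Lambda^2/\varepsilon^6)$ slots, however long the chain and whatever the prices (Theorem 1);
- two algorithms that find such a schedule, in time $2^{O(k\log k)}L^{O(1)}$ and $(kL)^{O(n)}$ respectively, where $L$ is the input length (Theorem 1);
- a proof that, unless P = NP, no polynomial-time algorithm computes the optimum, or approximates its excess over the fluid lower bound within $2^n$, even for $\Lambda=1$ (Theorem 2).

### Related works

The authors of [1] later developed feedback and admission controllers for forwarding graphs [2], [3] and deadline guarantees for changing topologies [4]. We know of no earlier approximation scheme or hardness result for the problem of [1].

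Data-center right-sizing also balances running costs against switching costs. Albers and Quedenfeld [5] gave an approximation scheme for a constant number of server types, using shortest paths over rounded states. Their model has a finite horizon and no queues in series.

Lot sizing offers the closest comparisons between periodic and unrestricted policies. Atkins, Queyranne and Sun [6] came within 2% of the optimum for assembly systems with nonincreasing finite production rates. There, average inventory is charged, whereas here each queue is charged for its peak. For peak storage in one shared warehouse, approximation schemes are due to Hochbaum and Rao [7] for a constant joint cycle length and to Segev [8] for a constant number of commodities.

Our proofs borrow the min-plus shaper of network calculus [9], the break-even rule for idle servers (see [10]), and the random shifting used in geometric approximation schemes [11]. The hardness proof is inspired by the work of Lagarias [12] on simultaneous Diophantine approximation, and by that of Eisenbrand and Rothvoß [13] on its one-sided version.

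## 2. Problem formulation

We use the model of [1], writing $c_i,h_i,Q_i,D$ for its $\jmath_i^{\mathsf c},\jmath_i^{\mathsf q},q_i^{\mathsf{max}},D^{\mathsf{max}}$. All data are rational and positive, except that $h_i=0$ is allowed. Their total binary length is $L$.

### 2.1. Input model

Fluid arrives at rate $r$ and visits the functions $F_1,\dots,F_n$ in order. The cumulative input is $S_0(t)=rt$. Each request must leave the chain at most $D$ time units after it arrives.

### 2.2. Service model

Function $F_i$ has $m_i(t)$ machines of speed $\bar s_i$ available. Here $m_i$ is a right-continuous, nonnegative integer step function with finitely many jumps in bounded time. The controller may choose any service rate $s_i(t)\in[0,\bar s_im_i(t)]$, so it may serve below capacity.

Let $S_i(t)=\int_0^t s_i$, and call $x_i(t)=rt-S_i(t)$ the *backlog* up to $F_i$. The queue at $F_i$ is $x_i-x_{i-1}$, and the end-to-end delay is $x_n/r$.

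A *schedule* consists of the $m_i$, the $s_i$ and buffer sizes $Q_i$. With $B=rD$, it is *feasible* if at all times
$$S_i\le S_{i-1}\le S_i+Q_i\quad(1\le i\le n),\qquad S_0\le S_n+B. \tag{1}$$

### 2.3. Cost model

Say that machine $v$ of $F_i$ is on when $m_i\ge v$. Let $N_i(t)$ count the on-intervals, over all machines of $F_i$, that begin before $t$. A machine costs $c_i$ per time unit, and each start is billed as $\Delta_i$ further time units. A unit of buffer costs $h_i$ per time unit. Thus
$$C_i(t)=c_i\Big(\int_0^t m_i+\Delta_iN_i(t)\Big),\qquad J^{\mathsf c}=\liminf_{t\to\infty}\frac1t\sum_iC_i(t),\qquad J=J^{\mathsf c}+\sum_ih_iQ_i .$$

Using $\liminf$ only enlarges the class of competing schedules. For the schedules we construct, the limit exists. An off-interval too short for a physical restart, that is, shorter than $\Delta_i$, can always be bridged at a saving.

### 2.4. Problem definition

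Let $J^*$ be the infimum of $J$ over all feasible schedules. It is finite, because $\lceil r/\bar s_i\rceil$ machines can be kept on at each function. Since $S_i(t)\ge rt-B$,
$$C_i(t)\ge \frac{c_i(rt-B)}{\bar s_i},\qquad\text{so}\qquad J^{\mathsf c}\ge J^{\mathsf{lb}}:=\sum_i\frac{c_ir}{\bar s_i}. \tag{2}$$
This is the fluid lower bound of [1].

Our running times depend on
$$\Lambda=\frac{\max\big\{\Delta_{\max},\ \min\{D,\ \Delta_{\max}\bar s_{\max}/r\}\big\}}{\Delta_{\min}}\ \ge 1, \tag{3}$$
where subscripts denote extremes over the functions. If all $\bar s_i\le r$, or if $D\le\Delta_{\max}$, then $\Lambda=\Delta_{\max}/\Delta_{\min}$. Both design examples in [1] have $\Lambda=1$.

## 3. Machine switching scheme

Let $\bar m_i=\lfloor r/\bar s_i\rfloor$. Call a schedule *two-level* if $m_i(t)\in\{\bar m_i,\bar m_i+1\}$ for all $i$ and $t$. Both designs of [1] are two-level. We first show that this class is too small, however the switching times are chosen.

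**Proposition 1.** *Let $s>0$ with $1/s\notin\mathbb Z$, and let $\kappa<s\lceil 1/s\rceil$. There is an instance with $n=2$ and $\Lambda\le\max\{1,s\}$ in which every feasible two-level schedule costs more than $\kappa J^*$.*

The quantity $s\lceil1/s\rceil$ tends to 2 as $s\uparrow1$, and equals $s$ for $s>1$.

*Proof.* For small $\theta>0$, take $r=\Delta_1=\Delta_2=1$, $D=1/\theta$, and
$$(\bar s_1,c_1,h_1)=(s,1,0),\qquad(\bar s_2,c_2,h_2)=\big(\theta,\ \theta^2,\ (\bar m_1+1)/\theta\big).$$
Let $F_1$ toggle one machine with period $1/\theta$, without idling. Let $F_2$ keep $\lceil(\bar m_1+1)s/\theta\rceil$ machines on, with $Q_2=0$. This is feasible, so $J^*\le 1/s+O(\theta)$.

Now consider a two-level schedule. If $Q_2\ge\theta$, it costs at least $\bar m_1+1$. Otherwise, since $s_2\le1+\theta$, function $F_1$ serves at most $(1+\theta)\ell+\theta$ in any interval of length $\ell$.

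Put $u=1-\bar m_1s>0$. If the extra machine of $F_1$ has $N$ on-intervals of total length $t_{\mathsf{on}}$ in $[0,t)$, then
$$t-B\le(1-u)(t-t_{\mathsf{on}})+(1+\theta)t_{\mathsf{on}}+\theta N .$$
Hence $t_{\mathsf{on}}+N\ge(ut-B)/(u+\theta)$, and $J\ge\bar m_1+u/(u+\theta)$. Let $\theta\to0$. ∎

Our scheme keeps a common period, but divides it into slots and allows any number of machines in each slot. Its parameters are a slot length $\tau$, a number of slots $k$ and a backlog scale $A$. They are fixed in Section 4.

A *profile* is a vector $y=(y(0),\dots,y(k))$ with entries in $[0,2A]$ and $y(0)=y(k)=0$. It gives a target backlog at each slot boundary. Its *demands* are
$$d_y(p)=r\tau+y(p-1)-y(p)\quad(1\le p<k),\qquad d_y(k)=r\tau+2A .$$
Demands may be negative. The last slot has enough capacity to empty the chain. The machine cost of $y$ at $F_i$ is
$$G_i(y)=\min\ \frac{c_i}{k\tau}\sum_{p=1}^k\Big(\tau m(p)+\Delta_i\big(m(p)-m(p-1)\big)_+\Big), \tag{4}$$
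taken over integers $m(p)\ge0$ with $\tau\bar s_im(p)\ge d_y(p)$ and $m(0)=m(k)$. Lowering demands cannot increase $G_i$.

The minimum in (4) is explicit. Let $\ell(p)=\lceil d_y(p)/(\tau\bar s_i)\rceil_+$. Its largest value is
$$\ell(k)=M_i:=\lceil(r\tau+2A)/(\tau\bar s_i)\rceil .$$
The cost is a sum over machines, and machine $v$ must be on wherever $\ell\ge v$. Its cheapest choice is to stay on across exactly those gaps that are shorter than $\Delta_i$. The resulting on-sets are nested in $v$, and they coincide for all $v$ between consecutive values of $\ell$. So $G_i(y)$ is computable in polynomial time, and some minimizer has $m(k)=M_i$ and takes only values of $\ell$.

A *plan* is a sequence of profiles $0=y_0\le y_1\le\dots\le y_n$, ordered entrywise. With $\|\cdot\|$ the maximum norm, its cost is
$$K=\sum_{i=1}^n\big(G_i(y_i)+h_i\|y_i-y_{i-1}\|\big). \tag{5}$$

**Lemma 1.** *Let $\lambda\ge1$. A plan of cost $K$ with $\|y_n\|\le\lambda B$ yields a feasible schedule of cost at most $\lambda K$. Its period consists of $k$ equal slots with constant machine counts and rates, and ends with all queues empty.*

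*Proof.* Put $\tilde y_i(p)=\min_{0\le u\le p}\{y_i(u)+r\tau(p-u)\}$, so that $0\le\tilde y_i\le y_i$. This operation is monotone and commutes with adding a constant. Therefore
$$0\le\tilde y_i-\tilde y_{i-1}\le Q_i:=\|y_i-y_{i-1}\| .$$
Since $\tilde y_i(p)=\min\{y_i(p),\ \tilde y_i(p-1)+r\tau\}$, we also have
$$0\le r\tau+\tilde y_i(p-1)-\tilde y_i(p)\le d_{y_i}(p)_+ . \tag{6}$$

Interpolate $\tilde y_i$ linearly, extend it with period $k$, and set $x_i(t)=\tilde y_i(\lambda t/\tau)/\lambda$. Then (1) holds. The service rate in slot $p$ is the middle term of (6) divided by $\tau$, so a minimizer of (4) provides enough machines. Shortening the slots to $\tau/\lambda$ preserves the average number of machines and multiplies the frequency of starts by $\lambda$. ∎

## 4. Design of the common-period schedule

**Theorem 1.** *For every instance and every $\varepsilon\in(0,1]$, there is a feasible schedule of cost at most $(1+\varepsilon)J^*$ in which all functions share one period. The period consists of $k=O(\Lambda^2/\varepsilon^6)$ equal slots with constant machine counts and rates, and ends with all queues empty. Such a schedule can be computed deterministically*

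*(a) in time $2^{O(k\log k)}L^{O(1)}$, and also*

*(b) in time $(kL)^{O(n)}$.*

For bounded $\Lambda$, part (a) is an efficient polynomial-time approximation scheme with no restriction on $n$. For fixed $n$ and polynomially bounded $\Lambda$, part (b) is a fully polynomial scheme.

Let $\gamma=1/\lceil18/\varepsilon\rceil$, and set
$$\sigma=\frac{\max\{r,\bar s_{\max}\}}{\gamma},\qquad b=\frac{\sigma\Delta_{\max}}{\gamma},\qquad A=\min\Big\{B,\frac{2b}{\gamma}\Big\},\qquad \tau=\gamma\Delta_{\min},$$
$$k=\Big\lceil\frac{16\Lambda^2}{\gamma^6}\Big\rceil,\qquad\delta=\frac{\gamma}{6k},\qquad V=\frac{24k}{\gamma^2},\qquad w_0=\min\Big\{A,\frac{J^{\mathsf{lb}}}{h_1}\Big\},$$
with $w_0=A$ if $h_1=0$.

A *mesh* is a number $\eta=2^j$, $j\in\mathbb Z$, with $\gamma\delta w_0/2<\eta\le2\gamma\delta A$. There are $O(L)$ meshes, because $A/w_0\le\max\{1,Bh_1/J^{\mathsf{lb}}\}$. The *catalogue* $\mathcal Y$ consists of the profiles of norm at most $(1+\gamma)A$ whose entries all lie in $\{0,\eta,\dots,V\eta\}$ for some mesh $\eta$.

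The design is to find a cheapest plan with all profiles in $\mathcal Y$, and to apply Lemma 1 with $\lambda=1+\gamma$. Its analysis uses Lemmas 2–4, which are proved afterwards.

*Proof of Theorem 1.* Take any feasible schedule of finite cost $J$. Lemmas 2 and 3 give a plan with $\|y_n\|\le A$ and cost at most $(1+\gamma)^5J$. Lemma 4 and (2) then give a plan in $\mathcal Y$ of cost at most
$$(1+2\gamma)(1+\gamma)^5J+\gamma J\le(1+\gamma)^8J .$$
As the schedule was arbitrary, the design costs at most $(1+\gamma)^9J^*\le e^{\varepsilon/2}J^*\le(1+\varepsilon)J^*$. It remains to find a cheapest plan.

**Algorithm (a).** By (5), this is a shortest-path problem along the chain. There are $n$ layers, each a copy of $\mathcal Y$. An arc from $y$ to $y'\ge y$ in layer $i$ has length $G_i(y')+h_i\|y'-y\|$. Since $V\le k^2$, we have $|\mathcal Y|=2^{O(k\log k)}L$, which gives the bound.

**Algorithm (b).** Enumerate the mesh $\eta_i$ of each profile and each value $Q_i=\|y_i-y_{i-1}\|$. There are $O(LV^2)$ choices per function. By the description of the minimizer of (4), the count $m_i(p)$ can be restricted to $M_i$ and the numbers $\lceil(r\tau+j\eta_i)/(\tau\bar s_i)\rceil_+$ with $|j|\le V$.

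For each choice, solve a shortest-path problem in time, with layers $p=0,\dots,k$. A node lists grid values $y_i(p)$ and counts $m_i(p)$ for all $i$, subject to $0\le y_i(p)-y_{i-1}(p)\le Q_i$ and $y_n(p)\le(1+\gamma)A$. The first and last nodes have $y_i=0$ and $m_i=M_i$. An arc exists when the demands of its slot are met, and its length is that slot's contribution to (4), summed over $i$. Add $\sum_ih_iQ_i$ to the path length and keep the best choice. Both the number of choices and the graph sizes are $(kL)^{O(n)}$. ∎

The first lemma shows that a large backlog is never needed, even when the deadline allows it. Once the buffers along the chain add up to a large amount, one buffer at the cheapest of their locations lets all later functions run in long, efficient bursts.

**Lemma 2.** *For every feasible schedule of cost $J$, there is a feasible schedule with $x_n\le A$ and cost at most $(1+\gamma)^2J$.*

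*Proof.* We may assume that $A=2b/\gamma<B$. Let $H_i=\lceil\sigma/\bar s_i\rceil\le(1+\gamma)\sigma/\bar s_i$.

**Capping the rates.** Put
$$S_i'(t)=\min_{0\le u\le t}\{S_i(u)+\sigma(t-u)\},$$
the output of a server of rate $\sigma$ fed by $S_i$. This operation is monotone, commutes with adding a constant and fixes $S_0$. It therefore preserves (1).

Call $t$ *busy* if $S_i'(t)<S_i(t)$. The new rate is $\sigma$ at busy times. At almost all other times it equals $s_i$ and is at most $\sigma$. So it suffices to use $m_i'=H_i$ at busy times and $m_i'=\min\{m_i,H_i\}$ otherwise.

While $m_i<H_i$ we have $s_i<\sigma$, and no busy interval can begin. Thus $m_i'$ changes at most once inside each interval on which $m_i$ is constant. It does not jump at a busy time. At any other time its upward jump is at most that of $m_i$, because $m_i'\ge\min\{m_i,H_i\}$ everywhere. Hence no starts are added.

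If a busy interval begins at $a$ and lasts at least until $t$, then
$$\sigma(t-a)=S_i'(t)-S_i'(a)\le S_i(t)-S_i(a)\le\bar s_i\int_a^tm_i .$$
It follows that $C_i'(t)\le(1+\gamma)C_i(t)$ for all $t$.

**Running the tail in bursts.** If $\sum_iQ_i\le b/\gamma$, then $x_n\le A$ and we are done. Otherwise let $l$ be the first index with $\sum_{i\le l}Q_i>b/\gamma$, and let $j\le l$ minimize $h_j$. Then
$$h_jb\le\gamma\sum_ih_iQ_i,\qquad\sum_{i<j}Q_i\le b/\gamma .$$

Keep the capped schedule on $F_1,\dots,F_{j-1}$. Give $F_j$ a buffer of size $b$, and give later functions no buffer. Whenever $S'_{j-1}$ first reaches a positive multiple of $b$, let $F_j,\dots,F_n$ all serve at rate $\sigma$ for time $b/\sigma=\Delta_{\max}/\gamma$, with $H_i$ machines at $F_i$. Between bursts their machines are off.

The input to $F_j$ has rate at most $\sigma$. So bursts do not overlap, and its queue stays in $[0,b]$. The total backlog is at most $b/\gamma+b\le A$, and the buffer cost grows by a factor of at most $1+\gamma$.

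At most $rt/b$ bursts begin by time $t$. Each costs $F_i$ at most
$$c_iH_i(b/\sigma+\Delta_i)\le(1+\gamma)^2c_ib/\bar s_i .$$
By (2), the new cost of $F_i$ up to time $t$ is at most $(1+\gamma)^2C_i(t)$ plus a constant. Divide by $t$ and take the lower limit of the sum. ∎

With the backlog bounded, one cheap stretch of the schedule can be repeated forever.

**Lemma 3.** *For every feasible schedule of finite cost $J$ with $x_n\le A$, there is a plan with $\|y_n\|\le A$ and cost at most $(1+\gamma)^3J$.*

*Proof.* Divide time into half-open slots of length $\tau$. In each slot, replace $m_i$ by its maximum over the slot, truncated at $M_i$. A function serves at most $r\tau+A$ in a slot, so the new count still covers that slot's service.

This change lengthens each on-interval by at most $2\tau\le2\gamma\Delta_i$ and adds no starts. The new counts therefore have long-run cost at most $\hat J:=(1+2\gamma)J^{\mathsf c}$.

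Put $a=A/(r\tau)$. By (3) and the definition of $A$, we have $a\le2\Lambda/\gamma^4$. Every function has a machine on in at least one of any $\lfloor a\rfloor+1$ consecutive slots, since otherwise its backlog would exceed $A$. Hence $\sum_ic_i\le(1+a)\hat J$. Together with (2), this gives
$$\sum_ic_iM_i\le\sum_ic_i+(1+2a)J^{\mathsf{lb}}\le(2+3a)\hat J\le\frac{8\Lambda}{\gamma^4}\hat J. \tag{7}$$

Group the slots into consecutive windows of $k-1$ slots. Some window has machine cost at most $k\tau\hat J$, as otherwise the long-run cost would be at least $k\hat J/(k-1)>\hat J$. Let this window begin at $t_0$, and set
$$y_i(p)=x_i(t_0+p\tau)\quad(1\le p<k),\qquad y_i(0)=y_i(k)=0 .$$
This is a plan with $\|y_i-y_{i-1}\|\le Q_i$ and $\|y_n\|\le A$. The counts in the window meet its first $k-1$ demands. For the first slot, this uses $y_i(0)\le x_i(t_0)$.

Append a slot with $M_i$ machines at each $F_i$. No start is needed when the period wraps around, because all counts are at most $M_i$. By (7) and $\Delta_{\max}\le\Lambda\tau/\gamma$, the appended slot costs at most
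$$\sum_ic_iM_i(\tau+\Delta_i)\le2\Delta_{\max}\frac{8\Lambda}{\gamma^4}\hat J\le\gamma k\tau\hat J .$$
Thus $\sum_iG_i(y_i)\le(1+\gamma)\hat J\le(1+\gamma)^3J^{\mathsf c}$. ∎

Direct rounding of the profiles could fail in two ways. A tiny increase in demand can require a whole extra machine, and a tiny extra buffer can be very expensive. We prevent the first by postponing a little work to the last slot. We control the second by changing the profile only at randomly placed points of the chain.

**Lemma 4.** *For every plan of cost $K$ with $\|y_n\|\le A$, there is a plan with all profiles in $\mathcal Y$ and cost at most $(1+2\gamma)K+\gamma J^{\mathsf{lb}}$.*

*Proof.* Let $z_i=\sum_{j\le i}\|y_j-y_{j-1}\|$. Let $u_z$, for $0\le z\le z_n$, be the piecewise linear path of profiles with $u_{z_i}=y_i$. Put
$$w(z)=w_0+\|u_z\|\in[w_0,2A],\qquad\Phi(z)=\int_0^z\frac{d\zeta}{w(\zeta)} .$$
Each entry of $u_z$, and also $w(z)$, is nondecreasing and 1-Lipschitz in $z$.

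Draw $\xi$ uniformly from $(0,\delta]$. The *marks* are $0$ and the points $a\in(0,z_n]$ with $\Phi(a)\in\xi+\delta\mathbb Z$. If $a\le z$ and no mark lies strictly between them, then $\Phi(z)-\Phi(a)\le\delta$. Since $w$ is nondecreasing and $w(z)\le w(a)+z-a$, this implies
$$z-a\le\delta w(z)\le2\delta w(a). \tag{8}$$

For a mark $a$, let $\eta_a$ be the largest power of two not exceeding $\gamma\delta w(a)$. It is a mesh. Define $Y_a(0)=Y_a(k)=0$ and
$$Y_a(p)=\eta_a\Big\lceil\frac{u_a(p)+3\delta p\,w(a)}{\eta_a}\Big\rceil\qquad(1\le p<k).$$
Set $y_0'=0$. For $i\ge1$, set $y_i'=Y_a$, where $a$ is the last mark not exceeding $z_i$.

**Membership and order.** Since $3\delta k=\gamma/2$,
$$\|Y_a\|\le\|u_a\|+\gamma w(a)/2 . \tag{9}$$
The right side is at most $(1+\gamma)A$. It is also at most $2w(a)<4\eta_a/(\gamma\delta)=V\eta_a$. So $Y_a\in\mathcal Y$.

For marks $a'<a$, the unrounded entries at $a'$ are at most those at $a$, and $\eta_a$ is a multiple of $\eta_{a'}$. Hence $Y_{a'}\le Y_a$, and the $y_i'$ form a plan.

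**Machine cost.** Let $y_i'=Y_a$ as above, and put $e(p)=Y_a(p)-y_i(p)-3\delta p\,w(a)$. By (8),
$$-2\delta w(a)\le e(p)\le\gamma\delta w(a)\qquad(0\le p<k).$$
For $1\le p<k$ it follows that
$$d_{y_i'}(p)-d_{y_i}(p)=e(p-1)-e(p)-3\delta w(a)\le0 .$$
The last demand is unchanged. Thus $G_i(y_i')\le G_i(y_i)$.

**Buffer cost.** For consecutive marks $a'<a$, the first inequality of (8) gives
$$\|Y_a-Y_{a'}\|\le(1+3\delta k)(a-a')+\eta_a\le(1+2\gamma)\,\delta w(a).$$
The values $\Phi(a)$ at the positive marks form a uniformly shifted grid of spacing $\delta$. Therefore
$$\mathbb E\sum_{\text{marks }a\in(z_{i-1},z_i]}\delta w(a)=\int_{z_{i-1}}^{z_i}w\,d\Phi=z_i-z_{i-1}.$$
So $\mathbb E\|y_i'-y_{i-1}'\|\le(1+2\gamma)\|y_i-y_{i-1}\|$ for $i\ge2$. For $i=1$ the same bound holds after adding $\|Y_0\|$. By (9), this extra term costs at most $h_1\gamma w_0/2\le\gamma J^{\mathsf{lb}}$.

**Conclusion.** The expected cost is at most $(1+2\gamma)K+\gamma J^{\mathsf{lb}}$, so some value of $\xi$ gives the required plan. ∎

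## 5. Hardness of the overhead

Theorem 1 approximates the total cost. One might ask for the exact optimum, or for a similar guarantee on the *overhead* $J^*-J^{\mathsf{lb}}$. Neither is possible in polynomial time unless P = NP.

**Theorem 2.** *It is NP-hard to approximate $J^*-J^{\mathsf{lb}}$ within a factor $2^n$, even when all $\Delta_i=1$ and all $\bar s_i\le r$, so that $\Lambda=1$. In particular, computing $J^*$ is NP-hard.*

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete [14]. Given a nonempty family of three-element subsets of $\{1,\dots,\nu\}$, it asks for a set meeting each triple exactly once.

**Construction.** The chain consists of $F_1$, one function per element, and two functions per triple. Let $n$ be its length, and put
$$R=100n2^n,\qquad P=R\,\nu!,\qquad p_j=1+(R+j)\,\nu!\quad(1\le j\le\nu).$$
Then $P\le p_j\le1.1P$. The $p_j$ are pairwise coprime, by Gödel's familiar argument. A prime dividing two of them divides their difference, hence divides $\nu!$, and hence divides 1.

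Let $\Pi=\prod_jp_j$, $B=P^2\Pi^2$, $r=30B$ and $D=1/30$. Set $(c_1,h_1)=(P,0)$, and $(c_i,h_i)=(1,P)$ for $i\ge2$. Define the speeds by $1/\bar s_i=\alpha_i+\beta_i/r$, using the table below. Its last column refers to an integer $Z$, with $z_j=Z\bmod p_j$ and $\theta_e=\sum_{j\in e}z_j/p_j$.

| Function | $\alpha_i$ | $\beta_i$ | $\phi_i$ |
|---|---|---|---|
| $F_1$ | $1$ | $0$ | $0$ |
| element $j$ | $1/p_j$ | $0$ | $z_j/p_j$ |
| triple $e$, first | $\sum_{j\in e}1/p_j$ | $0.5/P$ | $\theta_e-0.5/P$ |
| triple $e$, second | $1-\sum_{j\in e}1/p_j$ | $-1.5/P$ | $1.5/P-\theta_e$ |

All numbers have polynomial length, and $1\le\bar s_i\le r$. Each $r\alpha_i$ is an integer. So for every integer $Z$ with $|Z|\le B+1$,
$$-\frac{r-Z}{\bar s_i}\equiv\phi_i+\frac{\beta_iZ}{r}\pmod 1,\qquad\Big|\frac{\beta_iZ}{r}\Big|\le\frac{0.1}{P}. \tag{10}$$

**Case 1: a solution exists.** By the Chinese remainder theorem, choose $0<Z<\Pi$ so that $(z_j)$ is the indicator vector of a solution. Let all functions serve at rate $r-Z$ until the backlog reaches $B$. Then let them serve at rate $r-(Z-\Pi)$ until it returns to zero, and repeat. Use the fewest machines that support the current rate. Only the first buffer is needed, and it is free.

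The integers $Z$ and $Z-\Pi$ give the same $\phi_i$. For elements, $\phi_i\in[0,1/P]$ and $\beta_i=0$. For triples, $\phi_i\in[0.4/P,0.6/P]$. By (10), $F_1$ has no idle capacity, and every other function has at most $1/P$ of a machine idle. Idle capacity thus costs at most $n/P$.

A cycle lasts at least $B/\Pi$, and each function starts at most $\Pi$ machines per cycle. Starts therefore cost at most $nP\Pi^2/B=n/P$ per time unit. Hence $J^*-J^{\mathsf{lb}}\le2n/P$.

**Case 2: no solution exists.** We show that every feasible schedule has $J-J^{\mathsf{lb}}\ge1/20$. We may assume $\sum_{i\ge2}Q_i<1/(20P)$, since otherwise the buffers alone cost $1/20$.

Consider a unit time interval on which all $m_i$ are constant. Let $f_i$ be the amount that $F_i$ serves in it, and let $\omega_i=m_i-f_i/\bar s_i\ge0$. We claim that $\sum_ic_i\omega_i>1/20$.

Suppose not. Then $0\le m_1-f_1\le1/(20P)$. The buffer bound gives $|f_i-f_1|\le1/(20P)$, so $|f_i-m_1|\le0.1/P$. Also $|f_1-r|\le B$, so the integer $Z=r-m_1$ satisfies $|Z|\le B+1$. Now
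$$m_i-\frac{r-Z}{\bar s_i}=\omega_i+\frac{f_i-m_1}{\bar s_i}\in\Big[-\frac{0.1}{P},\ \frac1{20}+\frac{0.1}{P}\Big].$$
By (10), each $\phi_i$ is congruent modulo 1 to a point of $I=[-0.2/P,\ 0.2]$.

For an element $j$, we have $0\le z_j/p_j\le1-1/p_j<1-0.2/P$, which forces $z_j/p_j\le0.2$. Thus $\theta_e\le0.6$ for each triple $e$, and its two values $\phi_i$ lie in $[-0.6,0.6]$. They are at distance less than 1 from every point of $I$, so they lie in $I$ themselves. This gives
$$0.3/P\le\theta_e\le1.7/P<2/(1.1P).$$
Therefore $\sum_{j\in e}z_j=1$ for every triple, and $\{j:z_j=1\}$ is a solution. This contradiction proves the claim.

Up to a bounded term, $\sum_iC_i(t)-J^{\mathsf{lb}}t$ is the cost of idle capacity plus the cost of starts. Each unit interval without a jump contributes more than $1/20$ in idle capacity. The number of unit intervals with a jump is at most twice the number of starts, and each start costs at least 1. Hence $J-J^{\mathsf{lb}}\ge1/20$.

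**Conclusion.** Since $2^n\cdot2n/P\le1/50<1/20$, a $2^n$-approximation of the overhead distinguishes the two cases. ∎

## 6. Summary

For a constant input rate, a common period is enough to come within $1+\varepsilon$ of the best schedule, provided that functions may change their machine counts and service rates freely between slots. The number of slots depends only on $\varepsilon$ and $\Lambda$. For bounded $\Lambda$ this yields an efficient approximation scheme for chains of any length. Exact optimization and $2^n$-approximation of the overhead are NP-hard already for $\Lambda=1$.

The constants in the algorithms are too large for practical use, and neither running time is polynomial in $\log\Lambda$. We leave open whether there is a polynomial-time approximation scheme for unrestricted $\Lambda$, and whether there is a fully polynomial one for $\Lambda=1$ and arbitrary $n$.
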